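# A short proof of the consistency of Closed-loop Data-enabled Predictive Control under uniform instrument conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop Data-enabled Predictive Control (CL-DeePC) chains instrumental variable predictors. Dinkla et al. (2024) state that its bias vanishes as the sample size and the past window length $p$ grow. We give a short proof based on the observation that the prediction is itself a trajectory of the true plant. This yields an exact error formula, and with it a necessary and sufficient condition for vanishing bias, for single and multi-step predictors alike. In the original setting, the bias vanishes if the instrument conditions hold uniformly in $p$ and in moments, the noise-instrument correlation is $o(p^{-1/2})$, and the free part of the solution is bounded. The original statement omits these qualifications, and we show by counterexample that it is false as printed. We verify them for the one-step least-squares instrument with uniformly exciting Gaussian data and strictly causal feedback.

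## 1 Introduction

Data-enabled Predictive Control (DeePC) forms predictions as linear combinations of recorded trajectories (Willems et al., 2005; Coulson et al., 2019). Under feedback the recorded inputs are correlated with noise, and the predictions become biased. CL-DeePC (Dinkla et al., 2024) counters this by applying short predictors in sequence and using instrumental variables (IVs). Theorem 1 of that paper states that the expected prediction error tends to zero for one-step predictors, and Theorem 2 states the same for multi-step predictors. Throughout, we refer to the arXiv version. We have not examined the journal version (Dinkla et al., 2026).

The original proof derives block-Hankel data equations, discards the initial state by appeal to results from subspace identification, and propagates the bias through the horizon with a coefficient matrix that grows with $p$. Arguments for related predictors first obtain consistent autoregressive coefficients and then assemble a multi-step predictor from them (Moffat et al., 2025; Liu and Jansson, 2025a). Reyes Premer et al. (2026) compare such predictors.

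The ideas closest to ours concern a single, unchained predictor. Wang et al. (2025) treat the innovation as an additional input. Liu and Jansson (2025b) relate the Kalman predictor to combinations of data that annihilate the future innovations. Moffat et al. (2025, Lemma 1) factor the bias of subspace predictive control through the noise response of the plant. We apply this viewpoint to the whole chained prediction, which removes the need for data equations, predictor coefficients and identification theorems.

One step of the original proof needs repair. It drops the expectation of a vanishing sample correlation multiplied by a random vector of growing dimension, and the printed hypotheses do not permit this. We therefore do not prove the printed wording, which is false. We characterize exactly when its conclusion holds, and prove that conclusion under explicit instrument conditions.

Our contributions are:

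1. an exact error formula for every instrument, every solution of the CL-DeePC equations and every predictor length, once $p$ is at least the horizon;
2. one short proof of both consistency theorems, with the instrument conditions in the uniform form of Assumption 2;
3. a verification of these conditions for the one-step least-squares instrument, with uniformly exciting Gaussian data and strictly causal feedback;
4. counterexamples showing that neither the integrability requirement nor the rate $o(p^{-1/2})$ can be omitted.

Section 2 fixes the setting. Sections 3.1–3.3 contain the entire proof, and Section 3.4 treats the least-squares instrument. Section 4 gives the counterexamples and Section 5 concludes.

## 2 Preliminaries

This section recalls the plant, the notation and the statement under study.

### 2.1 System model

The plant has state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^r$, output $y_k\in\mathbb R^l$ and zero-mean innovation $e_k$:

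$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+Du_k+e_k. \tag{1}$$

With $\tilde A=A-KC$ and $\tilde B=B-KD$, these equations are equivalent to

$$x_{k+1}=\tilde Ax_k+\tilde Bu_k+Ky_k,\qquad e_k=y_k-Cx_k-Du_k. \tag{2}$$

The spectral radius $\rho$ of $\tilde A$ is less than one, and all four signals have uniformly bounded second moments. In Dinkla et al. (2024) this bound follows from quasi-stationarity and minimality, since $x_k$ is a fixed linear function of $n$ consecutive samples of $(u,y,e)$. The main theorem uses nothing else about the controller. In particular, future inputs may depend on the data.

A *trajectory* is any sequence $(x,u,y,e)$ that satisfies (1), with no statistical requirement on $e$. Shifts and linear combinations of trajectories are trajectories.

### 2.2 Notation and definitions

Norms are Euclidean or spectral, and $\dagger$ denotes the pseudoinverse. Write

$$\underline u_{k,s}=\operatorname{col}(u_k,\dots,u_{k+s-1}),\qquad U_{k,s,N}=N^{-1/2}\begin{bmatrix}\underline u_{k,s}&\cdots&\underline u_{k+N-1,s}\end{bmatrix},$$

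and likewise for the other signals. The record consists of $N$ windows of length $p+s$, starting at times $i,\dots,i+N-1$. It defines

$$\Psi=\begin{bmatrix}U_{i,p+s,N}\\ Y_{i,p,N}\end{bmatrix},\quad Y=Y_{i+p,s,N},\quad E=E_{i+p,s,N},\quad X=X_{i,1,N}.$$

For an IV matrix $\mathcal Z\in\mathbb R^{n_z\times N}$, put

$$\hat\Sigma_{\psi z}=\Psi\mathcal Z^\top,\quad \hat\Sigma_{yz}=Y\mathcal Z^\top,\quad \hat\Sigma_{ez}=E\mathcal Z^\top,\quad \hat\Sigma_{xz}=X\mathcal Z^\top .$$

Let $\tilde\Gamma_s=\operatorname{col}(C,C\tilde A,\dots,C\tilde A^{s-1})$. Let $\mathcal H_f$ be the block lower triangular Toeplitz matrix with first block column $\operatorname{col}(I,CK,CAK,\dots,CA^{f-2}K)$. It is invertible and does not depend on $p$ or $N$.

The symbols $O_P$ and $o_P$ denote orders in probability. For orders in moments, $a_N=O_M(b_N)$ means that $\limsup_N\mathbb E|a_N/b_N|^m<\infty$ for every $m\ge1$, and $a_N=o_M(b_N)$ means that these limits are zero. Both kinds obey the usual rules for sums and products.

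### 2.3 Prediction problem formulation

Fix $s,q\ge1$. CL-DeePC predicts $f=sq$ outputs from time $t$ onward by applying an $s$-step predictor $q$ times. The times $i$ and $t$ may depend on $N$. Let $\bar y_k$ be the measurement $y_k$ for $k<t$ and the prediction $\hat y_k$ for $k\ge t$. With $k_j=t-p+js$, the CL-DeePC equations are

$$\hat\Sigma_{\psi z}\,g_j=\bar\psi_j:=\begin{bmatrix}\underline u_{k_j,p+s}\\ \underline{\bar y}_{k_j,p}\end{bmatrix},\qquad \hat\Sigma_{yz}\,g_j=\underline{\bar y}_{k_j+p,s},\qquad j=0,\dots,q-1. \tag{3}$$

This is equation (23) of Dinkla et al. (2024), written by columns and without the constant scale factor. The case $s=1$ is their equation (16). If $\hat\Sigma_{\psi z}$ has full row rank, then (3) can be solved for $j=0,1,\dots$ in turn, and the solutions are

$$g_j=\hat\Sigma_{\psi z}^\dagger\bar\psi_j+w_j,\qquad w_j\in\ker\hat\Sigma_{\psi z}. \tag{4}$$

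Let $\hat{\mathbf y}$, $\mathbf y$ and $\mathbf e$ stack the predictions, true outputs and innovations on $[t,t+f)$. As in that paper, the predictor is called *consistent* if

$$\lim_{N\to\infty}\mathbb E[\hat{\mathbf y}-\mathbf y]=0. \tag{5}$$

The *oracle prediction* $\mathbf y^\circ=\mathbf y-\mathcal H_f\mathbf e$ is the response of the true plant from $x_t$ with the future innovations set to zero. Its error has mean zero.

## 3 Consistency of CL-DeePC

This section derives the error formula, deduces consistency from it, and then examines a specific instrument. These are Contributions 1–3.

### 3.1 Fundamental idea: the prediction is a trajectory of the plant

Compare two trajectories, one of them marked by primes. If they share the state at time $k$ and the inputs, then subtraction in (1) gives

$$\underline y'_{k,f}-\underline y_{k,f}=\mathcal H_f\,(\underline e'_{k,f}-\underline e_{k,f}). \tag{6}$$

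If they instead share the inputs and outputs on $[k,k+p+s)$, then subtraction in (2) gives

$$\underline e'_{k+p,s}-\underline e_{k+p,s}=\tilde\Gamma_s\tilde A^p\,(x_k-x'_k). \tag{7}$$

The error formula uses each of these facts once.

**Lemma 1.** *Let $p\ge f$ and $R=\hat\Sigma_{ez}+\tilde\Gamma_s\tilde A^p\hat\Sigma_{xz}$. For every $\mathcal Z$ and every solution of (3),*

$$\hat{\mathbf y}-\mathbf y^\circ=\mathcal H_f\,\varepsilon,\qquad \varepsilon_j=Rg_j-\tilde\Gamma_s\tilde A^px_{k_j}, \tag{8}$$

*where $\varepsilon=\operatorname{col}(\varepsilon_0,\dots,\varepsilon_{q-1})$.*

*Proof:* Drive (2) with $(u,\bar y)$, starting from the true state $x_{t-p}$. This produces a trajectory $(\bar x,u,\bar y,\bar e)$ with $\bar x_k=x_k$ for $t-p\le k\le t$, a range that includes every $k_j$. By (6), $\hat{\mathbf y}-\mathbf y^\circ=\mathcal H_f\,\underline{\bar e}_{t,f}$.

Next, combine the $N$ recorded windows with the weights $N^{-1/2}\mathcal Z^\top g_j$. The result is a trajectory with initial state $\hat\Sigma_{xz}g_j$ whose last $s$ innovations are $\hat\Sigma_{ez}g_j$. By (3), its inputs and outputs equal $(u,\bar y)$ on $[k_j,k_j+p+s)$. Hence (7) gives

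$$\underline{\bar e}_{k_j+p,s}=\hat\Sigma_{ez}g_j+\tilde\Gamma_s\tilde A^p(\hat\Sigma_{xz}g_j-x_{k_j})=\varepsilon_j.\qquad\square$$

### 3.2 Assumptions

The first assumption is taken unchanged from Dinkla et al. (2024).

**Assumption 1.** *The window length $p=p(N)$ tends to infinity and, for some $d>1$ and $\alpha<\infty$,*

$$p\ge \frac{d\log N}{2|\log\rho|},\qquad p=o\big((\log N)^\alpha\big).$$

The lower bound is void if $\rho=0$.

The original instrument conditions ask that $\hat\Sigma_{\psi z}$ retain full row rank in the limit and that $\hat\Sigma_{ez}$ vanish. They specify neither a norm nor a rate, although these matrices grow with $p$. We use the following uniform version, in which $*$ stands for $P$ or $M$.

**Assumption 2.** *For large $N$, $\hat\Sigma_{\psi z}$ has full row rank almost surely, and*

$$\|\hat\Sigma_{\psi z}^\dagger\|=O_*(1),\qquad \|\hat\Sigma_{ez}\|=o_*(p^{-1/2}),\qquad \|\hat\Sigma_{xz}\|=O_*(\sqrt N).$$

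*The free terms in (4) satisfy $\mathbb E\|w_j\|^2=O(p)$.*

The bound on $\hat\Sigma_{xz}$ holds whenever its entries have uniformly bounded moments and $n_z\le N$. The bound on $w_j$ is automatic for the minimum-norm solution, and hence for square $\hat\Sigma_{\psi z}$. Some bound is needed in general, because $w_j$ adds $\hat\Sigma_{yz}w_j$ to the prediction.

Replacing $\mathcal Z$ by $T\mathcal Z$, with $T$ invertible, does not change the set of predictions. Instruments may therefore be normalized before Assumption 2 is checked.

### 3.3 Sequential single and multi-step-ahead predictors

**Theorem 1.** *Consider the plant of Section 2.1, fixed $s,q\ge1$, and solutions of (3). Let Assumption 1 hold.*

*(a) For any instrument such that $\hat{\mathbf y}$ has a finite mean, the predictor is consistent if and only if $\mathbb E[Rg_j]\to0$ for every $j$.*

*(b) If Assumption 2 holds in moments, then $\mathbb E\|\hat{\mathbf y}-\mathbf y^\circ\|\to0$. In particular, the predictor is consistent.*

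*(c) If Assumption 2 holds in probability, then $\hat{\mathbf y}-\mathbf y^\circ\to0$ in probability. If the predictions are also uniformly integrable, the conclusions of (b) hold.*

*Proof:* Fix $\theta\in(1/d,1)$. If $\rho>0$, then $\rho<\rho^\theta$, so $\|\tilde A^p\|=O(\rho^{\theta p})=O(N^{-\theta d/2})$. If $\rho=0$, then $\tilde A^p=0$ eventually. In both cases

$$\sqrt{pN}\,\|\tilde A^p\|\to0. \tag{9}$$

By Lemma 1, the bias equals $\mathcal H_f\mathbb E[\varepsilon]$. Since $\mathcal H_f$ is constant and invertible, and $\tilde A^p\mathbb E[x_{k_j}]\to0$, this proves (a).

For (b) and (c), let $\psi_j$ be $\bar\psi_j$ with true outputs in place of predictions. The nonzero entries of $\bar\psi_j-\psi_j$ come from the first $j$ blocks of $\hat{\mathbf y}-\mathbf y=\mathcal H_f(\varepsilon-\mathbf e)$. As $\mathcal H_f$ is lower triangular,

$$\|\bar\psi_j\|\le\|\psi_j\|+\|\mathcal H_f\|\Big(\|\mathbf e\|+\sum_{j'<j}\|\varepsilon_{j'}\|\Big).$$

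Substituting (4) into (8) and using $\|\mathcal H_f\|\ge1$ therefore gives

$$\|\varepsilon_j\|\le\eta\Big(\mu+\sum_{j'<j}\|\varepsilon_{j'}\|\Big),$$

where

$$\begin{aligned}\eta&=\sqrt p\,\|\mathcal H_f\|\Big(\|R\|\big(1+\|\hat\Sigma_{\psi z}^\dagger\|\big)+\|\tilde\Gamma_s\tilde A^p\|\Big),\\ \mu&=\|\mathbf e\|+p^{-1/2}\max_j\big(\|\psi_j\|+\|w_j\|+\|x_{k_j}\|\big).\end{aligned}$$

Each step in $j$ thus multiplies $\mu+\sum_{j'<j}\|\varepsilon_{j'}\|$ by at most $1+\eta$, so

$$\|\hat{\mathbf y}-\mathbf y^\circ\|\le\|\mathcal H_f\|\,\big((1+\eta)^q-1\big)\,\mu. \tag{10}$$

Assumption 2 and (9) give $\eta=o_*(1)$. Also $\mathbb E[\mu^2]=O(1)$, because $\psi_j$ has $O(p)$ entries. For $*=M$, the Cauchy–Schwarz inequality applied to (10) proves (b). For $*=P$, (10) tends to zero in probability. Since $\mathbf y^\circ$ has bounded second moments, uniform integrability of $\hat{\mathbf y}$ turns this into convergence in mean, which proves (c). $\square$

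**Remark 1.** The case $s=1$ corresponds to Theorem 1 of Dinkla et al. (2024), and general $s$ to their Theorem 2. The term $Rg_j$ is exactly what their proof discards between its equations (19) and (21). If that step is granted, Lemma 1 and part (a) already replace the whole proof. Inequality (10) supplies the missing justification.

**Remark 2.** The uniform integrability in (c) holds if the predictions have bounded second moments. For example, it holds if they lie in a fixed bounded constraint set.

### 3.4 An IV that meets the assumptions

For $s=1$, Dinkla et al. (2024) recommend $\mathcal Z=\Psi$. We check Assumption 2 for its normalization $\mathcal Z_0=(\Psi\Psi^\top)^{-1}\Psi$ under conditions on the data alone. The proof of Theorem 1 does not depend on this subsection.

**Assumption 3.** *On the recorded interval, the signals are jointly Gaussian. Each $e_k$ is independent of the history consisting of the inputs up to time $k$ and the outputs and innovations before time $k$. The stacked input and output samples have covariance at least $cI$, with $c>0$ independent of $N$.*

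The independence expresses strictly causal feedback. The covariance bound holds if $(u,y)$ is stationary with a uniformly positive definite spectral density.

**Lemma 2.** *Let $s=1$ and let Assumptions 1 and 3 hold. Then $\mathcal Z_0$ satisfies Assumption 2 in moments. Consequently, the predictor with $\mathcal Z=\Psi$ is consistent for every fixed $f$, with bias $O(p^3/\sqrt N)$.*

Negative moments of sample covariances are a familiar tool in autoregressive prediction (Ing and Wei, 2003). We need only a crude bound, which follows from the row-distance identity used by Tao and Vu (2010).

*Proof:* A noncentral chi-square variable stochastically dominates the central one with the same degrees of freedom. So, for a standard normal $\xi\in\mathbb R^\nu$, a fixed vector $a$, and an integer $1\le m<\nu/2$,

$$\mathbb E\|a+\xi\|^{-2m}\le\frac1{(\nu-2)(\nu-4)\cdots(\nu-2m)}. \tag{11}$$

Put $\Omega=\operatorname{col}(\Psi,Y)$, which has $n_1=(p+1)(r+l)$ rows. Let $\Phi$ consist of $n_2=\lfloor N/(p+1)\rfloor$ columns of $\sqrt N\,\Omega$ whose windows are disjoint. Its entries are distinct samples. By the covariance bound, $\Phi$ has the law of $\Phi'+\sqrt c\,\Xi$, where $\Xi$ has independent standard normal entries and is independent of $\Phi'$.

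Let $\delta_\kappa$ be the distance from row $\kappa$ of $\Phi$ to the span of the other rows. Condition on $\Phi'$ and on the other rows of $\Xi$. The orthogonal complement of that span has dimension at least $n_2-n_1+1\sim N/p$, so (11) gives $\delta_\kappa^{-2}=O_M(p/N)$, uniformly in $\kappa$. In particular, $\Phi$ has full row rank almost surely for large $N$. By the Schur complement formula, the diagonal entries of $(\Phi\Phi^\top)^{-1}$ are the $\delta_\kappa^{-2}$. Since $N\Omega\Omega^\top\succeq\Phi\Phi^\top$,

$$\|(\Psi\Psi^\top)^{-1}\|\le\|(\Omega\Omega^\top)^{-1}\|\le N\sum_{\kappa=1}^{n_1}\delta_\kappa^{-2}=O_M(p^2). \tag{12}$$

Each entry of $E\Psi^\top$ is an average of $N$ martingale differences with uniformly bounded moments of each order. For martingale differences $\Delta_k$ and $m\ge2$, the inequality of Burkholder (1973), followed by Minkowski's inequality, gives

$$\Big\|\sum_k\Delta_k\Big\|_{L^m}^2\le C_m\sum_k\|\Delta_k\|_{L^m}^2 ,$$

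where $C_m$ depends only on $m$. There are $O(p)$ entries, so $\|E\Psi^\top\|=O_M(\sqrt{p/N})$. Moreover, $\|X\|=O_M(1)$, since $\|X\|^2$ is at most the average of the $\|x_k\|^2$, and $\|\mathcal Z_0\|=O_M(p)$ by (12). For $\mathcal Z_0$ we thus have

$$\hat\Sigma_{\psi z}=I,\qquad\|\hat\Sigma_{ez}\|=O_M(p^{5/2}/\sqrt N),\qquad\|\hat\Sigma_{xz}\|=O_M(p), \tag{13}$$

and $w_j=0$. This verifies Assumption 2. Together with (9), it also gives $\eta=O_M(p^3/\sqrt N)$, and the rate follows from (10). $\square$

## 4 Counterexamples

This section explains why the original hypotheses have to be strengthened, which is Contribution 4.

### 4.1 Setup

Let $e$ and $\zeta$ be independent standard Gaussian white noises, and consider the stationary loop

$$x_{k+1}=\tfrac12x_k+u_k+\tfrac14e_k,\qquad y_k=x_k+e_k,\qquad u_k=-\tfrac14y_{k-1}+\zeta_k .$$

The plant is minimal with $\rho=1/4$. The loop is well-posed and stable, since the roots of $z^2-z/2+1/4$ have modulus $1/2$. By (2) and the control law, the white noise $(\zeta,e)$ is obtained from $(u,y)$ by a stable filter. The spectral density of $(u,y)$ is therefore uniformly positive definite, and Assumption 3 holds on every interval with the same $c$.

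Take $s=q=1$, $p=\lceil\log N\rceil$, $i=0$ and $t=p+N$. Assumption 1 holds with $d=\alpha=2$. Write $\psi=\bar\psi_0$, and let $\hat y^{\rm LS}$ be the prediction obtained with $\mathcal Z_0$. It is consistent by Lemma 2.

### 4.2 An IV for which the bias does not exist

Just-identified IV estimators are classically known to lack a mean (Mariano, 1977). The same mechanism applies here. Let $U$ be the row $U_{p,1,N}$ of $\Psi$, which holds the current inputs. Form $\mathcal Z$ from $\Psi$ by replacing $U$ with $U+V$, where $\sqrt N\,V$ is a standard normal row independent of the loop.

**Proposition 1.** *For this instrument and each fixed $p$, almost surely $\hat\Sigma_{\psi z}$ has a positive definite limit and $\hat\Sigma_{ez}\to0$. Along $p=\lceil\log N\rceil$, its normalization $(\Psi\Psi^\top)^{-1}\mathcal Z$ satisfies Assumption 2 in probability. Nevertheless, $\mathbb E|\hat y_t|=\infty$ for all large $N$.*

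*Proof:* The limits for fixed $p$ follow from the ergodic theorem and Assumption 3.

Let $\Psi'$ and $\psi'$ be $\Psi$ and $\psi$ without the current input, and let $\Pi=I-\Psi'^\dagger\Psi'$. Given the loop signals, the pair

$$\xi_1=Y\Pi(U+V)^\top,\qquad\xi_2=U\Pi(U+V)^\top$$

is Gaussian. Its covariance is nonsingular because $\Omega$ has full row rank. Put $\beta=u_t-U\Psi'^\dagger\psi'$. The vector

$$\gamma=\Psi'^\dagger\psi'+\frac{\beta}{\xi_2}\,\Pi(U+V)^\top$$

lies in the range of $\mathcal Z^\top$ and satisfies $\Psi\gamma=\psi$. The construction works for every right-hand side $\psi$, so the square matrix $\hat\Sigma_{\psi z}$ is almost surely invertible. The unique prediction is

$$\hat y_t=Y\gamma=Y\Psi'^\dagger\psi'+\beta\,\xi_1/\xi_2 .$$

Here $\beta\ne0$ almost surely, because $u_t$ contains the fresh noise $\zeta_t$. The conditional density of $(\xi_1,\xi_2)$ has a positive lower bound on $[1,2]\times[-1,1]$. Hence the positive and negative parts of $\hat y_t$ both have infinite mean.

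Finally, $\mathbb E\|\Theta V^\top\|^2=O(p/N)$ for $\Theta\in\{\Psi,E,X\}$. By (12), the three correlations of the normalized instrument differ from those in (13) by $O_P(p^{5/2}/\sqrt N)$. Assumption 2 therefore holds in probability. $\square$

This example meets every hypothesis of Theorem 1 of Dinkla et al. (2024), yet the expectation in (5) is undefined.

**Remark 3.** Assuming that the mean exists does not repair the statement. Choose $\tau_N<\infty$ such that $\hat y_t-\hat y^{\rm LS}$ has integral at least one over the event $\{0<\hat y_t-\hat y^{\rm LS}\le\tau_N\}$. Use $\mathcal Z$ on this event and $\Psi$ elsewhere. The limiting correlations are unchanged, and the bias is now finite with lower limit at least one.

### 4.3 An IV whose correlation with noise vanishes too slowly

**Proposition 2.** *In the setup of Section 4.1, there is an instrument with $\hat\Sigma_{\psi z}=I$, $\|\hat\Sigma_{ez}\|=O_M(p^{-1/2})$ and $\|\hat\Sigma_{xz}\|=O_M(p)$ for which the bias tends to one.*

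*Proof:* Let $h$ be the last column of $\Omega^\dagger$. Then $\Psi h=0$ and $Yh=1$, and $\|h\|=O_M(p)$ by (12). Take

$$\mathcal Z=\mathcal Z_0+\psi h^\top/\|\psi\|^2 .$$

This gives $\hat\Sigma_{\psi z}=I$, $g_0=\psi$ and $\hat y_t=\hat y^{\rm LS}+1$, so the bias tends to one.

The other two correlations differ from those in (13) by matrices of norm $|Eh|/\|\psi\|$ and $|Xh|/\|\psi\|$. Combining the recorded windows with weights $N^{-1/2}h$ gives a trajectory with initial state $Xh=O_M(p)$, zero inputs, and outputs $0,\dots,0,1$. By (2) and (9), $Eh=1-C\tilde A^pXh=O_M(1)$.

The Gaussian vector $\psi\in\mathbb R^{2p+1}$ has covariance at least $cI$. Splitting off an independent white component, as in Lemma 2, and applying (11) gives $\|\psi\|^{-1}=O_M(p^{-1/2})$. Both bounds follow. $\square$

Thus $o_*(p^{-1/2})$ in Assumption 2 cannot be replaced by $O_*(p^{-1/2})$, nor by mere convergence to zero.

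## 5 Conclusion

A CL-DeePC prediction is the response of the true plant to explicit residual innovations. Two comparisons of trajectories identify these residuals, for any instrument and any predictor length. Under the original growth condition on $p$, a finite bias vanishes exactly when the mean of the residuals does. The uniform instrument conditions of Assumption 2, taken in moments, guarantee this. They hold for the one-step least-squares instrument with uniformly exciting Gaussian data and strictly causal feedback. The counterexamples show that full rank and vanishing correlation alone are insufficient.
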